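# Collaborative Permutation Learning without Grothendieck's Inequality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main guarantee of Wang, Srebro and Evans for collaborative permutation learning: under a max-norm constraint, $O(n+m)$ random comparisons suffice to learn approximately how $n$ users rank $m$ items. The known proof uses Grothendieck's inequality to pass to sign matrices, and then counts them. We replace both steps by one change of variables in a Gaussian integral. Apart from McDiarmid's inequality the proof is self-contained, and it lowers the leading constant from 48 to 12. We also give an elementary proof of the companion trace-norm bound, under a mild condition without which that bound is false.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

**Keywords:** Collaborative Ranking; Max-Norm; Generalization Bounds

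## 1. INTRODUCTION

Suppose that each of $n$ users ranks the same $m$ items, and that we see a few answers of the form "user $i$ prefers $a$ to $b$". Wang, Srebro and Evans [20] propose to learn all the rankings together, by fitting a score matrix of small norm. They call this *collaborative permutation learning* (CPL). Their main theorem [20, Theorem 1] bounds the ranking error of every matrix of max-norm at most $A$ by its hinge loss on $s$ random comparisons, plus $O(A\sqrt{(n+m)/s})$.

The difficulty is to show that such matrices cannot fit random signs. Their factors may have any dimension, and the bound leaves no room for a logarithm. In [20] this estimate is imported from Srebro and Shraibman [18], who derive it from Grothendieck's inequality.

We prove the estimate directly. Let $G$ be the Gram matrix of the user and item vectors, and draw one Gaussian number for each user and item, with covariance $I+G$. Every score difference is then the mean of a product of two Gaussians. Comparing this distribution with the standard Gaussian costs at most $\frac12\operatorname{tr}G$, whatever the dimension of the factors, and the standard Gaussian does not depend on the matrix.

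Section 2 compares this argument with earlier ones, and Section 3 fixes the model. Section 4 proves the main theorem, and then treats the trace-norm bound and the two recovery corollaries. Results are numbered as in [20].

**Notation.** Throughout, $n,m\ge2$, $N=n+m$ and $0<\delta<1$. The *max-norm* $\|X\|_{\max}$ is the least $A$ for which $X_{i,a}=\langle u_i,v_a\rangle$ with all $\|u_i\|_2^2,\|v_a\|_2^2\le A$. The *trace-norm* $\|X\|_\Sigma$ is the sum of the singular values, and $\|X\|_{\rm sp}$ is the largest one. The max-norm and trace-norm balls of radius $A$ in $\mathbb R^{n\times m}$ are $\mathcal X^{\max}[A]$ and $\mathcal X^\Sigma[A]$. The symbols $\sigma_1,\dots,\sigma_s$ denote independent uniform signs, independent of everything else.

## 2. RELATED WORK

**Max-norm bounds.** The simplest earlier proof we know is the one indicated in [20]. It has four parts:

1. Reduce to random signs by concentration, symmetrization and contraction [3].
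2. Split each comparison into two matrix entries.
3. Use Grothendieck's inequality to place the max-norm ball inside a multiple of the convex hull of the rank-one sign matrices [18].
4. Apply a bound for finite classes, such as Massart's lemma [11].

Later work on the max-norm relies on the same estimate [5, 8]. We keep part 1, merging symmetrization and contraction into one display by the standard coordinate-by-coordinate argument [10, 14]. Parts 2–4 become a single calculation, comparable in length to the proof of Massart's lemma alone.

**Gaussian changes of measure.** Bounding a supremum by comparison with one fixed distribution is the PAC-Bayesian method [12]. Its use for empirical processes goes back to Audibert and Catoni [2], and Catoni and Giulini [6] apply it to bilinear forms. The closest argument to ours is that of Aden-Ali [1], who bounds injective norms of random tensors by placing a rank-one tensor in the *means* of independent Gaussians. We use the same exponential moment, but place a matrix of arbitrary rank in the *covariance*. Inequality (5) below is a special case of the Donsker–Varadhan inequality underlying these works.

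**Log-determinant regularization.** The covariance $I+G$ appears in Christiano's work on online local learning [7]; see also [15]. There, logarithm-free regret bounds follow from a strong concavity estimate for $\ln\det(I+G)$. Such estimates can also be turned into Rademacher bounds by convex duality [9]. Our proof needs neither step, and uses only $\det(I+G)\ge1$.

**Trace-norm bounds.** These reduce to the spectral norm of a sparse random matrix [8, 16, 18], which is usually controlled by Seginer's theorem [17] or a matrix Bernstein inequality [19]. We use the classical moment method, counting pairings as in proofs of the noncommutative Khintchine inequality [4]. We claim no novelty for that method.

## 3. BACKGROUND: LEARNING FROM RANDOM COMPARISONS

A comparison is a triple $z=(i,a,b)$ with $a\ne b$, recording that user $i$ prefers $a$ to $b$. The margin of $X$ on $z$ is
$$X(z)=X_{i,a}-X_{i,b}.$$
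The sample $\mathcal S$ consists of $s$ independent comparisons $z_t=(i_t,a_t,b_t)$ drawn from a distribution $P$. Define
$$L(X)=\Pr_{z\sim P}[X(z)\le0],\qquad \hat L_{\rm hinge}(X)=\frac1s\sum_{t=1}^s\max(1-X(z_t),0).$$

We call $P$ *uniform* if the user and the unordered pair of items are chosen uniformly, whatever the rule that orients the pair. In [20] the pair is oriented by a matrix $X^*$ that generates the true permutations. Then $L(X)$ is the fraction of the $n\binom m2$ comparisons on which $X$ and $X^*$ disagree in sign. This is the loss of [20], with each pair counted once, as its normalization requires.

We use **McDiarmid's inequality** [13] in the following form. If $\Delta$ is a function of $s$ independent variables, and changing any one of them changes $\Delta$ by at most 1, then
$$\Delta\le\mathbb E\Delta+\sqrt{\tfrac s2\ln\tfrac1\delta}$$
with probability at least $1-\delta$.

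## 4. THEORETICAL ANALYSIS

### 4.1 Generalization bounds

**THEOREM 1.** *For any distribution $P$ and any $A\ge0$, with probability at least $1-\delta$, all $X\in\mathcal X^{\max}[A]$ satisfy*
$$L(X)\le\hat L_{\rm hinge}(X)+12\sqrt{\frac{A^2(n+m)}s}+\sqrt{\frac{\ln(1/\delta)}{2s}}.$$

This implies [20, Theorem 1], which has 48 in place of 12 and the larger last term $3\sqrt{\ln(2/\delta)/(2s)}$.

**Proof.** *Step 1: the standard reduction to random signs.* Let $\mathcal X$ be any nonempty bounded set of matrices, and put
$$R(\mathcal X)=\mathbb E\sup_{X\in\mathcal X}\sum_t\sigma_tX(z_t).$$
We show that, with probability at least $1-\delta$,
$$L(X)\le\hat L_{\rm hinge}(X)+\frac{2R(\mathcal X)}s+\sqrt{\frac{\ln(1/\delta)}{2s}}\qquad\text{for all }X\in\mathcal X.\tag{1}$$

Let $\ell_X(z)$ be $1-X(z)$ clipped to $[0,1]$, let $\bar\ell_X=\mathbb E_z\ell_X(z)$, and put
$$\Delta=\sup_X\sum_t\big(\bar\ell_X-\ell_X(z_t)\big).$$
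Since $\ell_X$ lies between the zero-one loss and the hinge loss, $L(X)-\hat L_{\rm hinge}(X)\le\Delta/s$. Changing one $z_t$ changes $\Delta$ by at most 1. By McDiarmid's inequality, it remains to show $\mathbb E\Delta\le2R(\mathcal X)$.

For any bounded function $c$ on $\mathcal X$,
$$\begin{aligned}
\mathbb E_z\sup_X\big[2c(X)+\bar\ell_X-\ell_X(z)\big]
&\le\mathbb E_z\sup_X\big[c(X)+\ell_X(z)\big]+\mathbb E_z\sup_Y\big[c(Y)-\ell_Y(z)\big]\\
&\le\mathbb E_z\sup_{X,Y}\big[c(X)+c(Y)+|X(z)-Y(z)|\big]\\
&=\mathbb E_{z,\sigma_t}\sup_X\big[2c(X)+2\sigma_tX(z)\big].
\end{aligned}\tag{2}$$
The first line splits the supremum and uses $\sup\mathbb E\le\mathbb E\sup$. The second holds because clipping is 1-Lipschitz. For the third, drop the absolute value by the symmetry between $X$ and $Y$, and split the supremum again.

Apply (2) for $t=1,\dots,s$ in turn, conditioning on the other variables and letting $2c$ be the sum of the other $s-1$ current terms. This replaces each term of $\Delta$ by $2\sigma_tX(z_t)$, and proves (1).

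*Step 2: the max-norm ball cannot fit random signs.* By (1) and scaling, it suffices to show that for every fixed sample,
$$\mathbb E_\sigma\sup_{\|X\|_{\max}\le1}\sum_t\sigma_tX(z_t)\le6\sqrt{Ns}.\tag{3}$$

Let $g$ be a standard Gaussian vector in $\mathbb R^N$, and let $\lambda>0$. For $w=(x,y)\in\mathbb R^n\times\mathbb R^m$ define
$$f_t(w)=x_{i_t}(y_{a_t}-y_{b_t}),\qquad F(w)=\sum_t\Big(\lambda\sigma_tf_t(w)-\frac{\lambda^2}2f_t(w)^2\Big),\qquad Z=\mathbb E_g\,e^{F(g)}.$$
Since $\cosh r\le e^{r^2/2}$, we have $\mathbb E_\sigma e^{F(w)}\le1$ for every $w$. Hence
$$\mathbb E_\sigma\ln Z\le\ln\mathbb E_\sigma Z\le0.\tag{4}$$

Now fix the signs, and take any $X_{i,a}=\langle u_i,v_a\rangle$ with all vectors of length at most 1. Let $G$ be the Gram matrix of $u_1,\dots,u_n,v_1,\dots,v_m$, and let $B=(I+G)^{1/2}$. Substituting $w\mapsto Bw$ in the integral that defines $Z$ gives
$$Z=\det B\cdot\mathbb E_g\exp\Big(F(Bg)-\tfrac12g^TGg\Big).$$
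Here $\det B\ge1$ and $\mathbb E\,g^TGg=\operatorname{tr}G\le N$. So Jensen's inequality yields
$$\mathbb E_gF(Bg)\le\ln Z+N/2.\tag{5}$$

The vector $(x,y)=Bg$ has covariance $I+G$. For a comparison $z=(i,a,b)$, the centered Gaussians $\xi=x_i$ and $\eta=y_a-y_b$ therefore satisfy
$$\mathbb E\,\xi\eta=X(z),\qquad\mathbb E\,\xi^2=1+\|u_i\|_2^2\le2,\qquad\mathbb E\,\eta^2=2+\|v_a-v_b\|_2^2\le6.$$
By Cauchy–Schwarz, $\mathbb E\,\xi^2\eta^2\le\sqrt{\mathbb E\xi^4\,\mathbb E\eta^4}=3\,\mathbb E\xi^2\,\mathbb E\eta^2\le36$. Thus $\mathbb E f_t(Bg)=X(z_t)$ and $\mathbb E f_t(Bg)^2\le36$, and (5) gives
$$\lambda\sum_t\sigma_tX(z_t)\le\ln Z+N/2+18\lambda^2s.$$

The right side does not depend on $X$. Take the supremum over $X$, average over the signs using (4), and set $\lambda=\frac16\sqrt{N/s}$. This proves (3). ∎

**Remark.** Gaussian proofs of Grothendieck's inequality must turn Gaussians into bounded variables, by truncating or taking signs, and then repair the distorted inner products. No such step occurs here. The quadratic term in $F$ makes (4) hold for unbounded variables, and it costs only a second moment.

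Step 1 also applies to the trace-norm ball, and gives the bound of [20, Theorem 2] with the explicit constant $K=5$.

**THEOREM 2.** *Let $P$ be uniform. Suppose that $s\ge\min(n,m)\ln(n+m)$ or that $A\ge\sqrt{nm}$. Then, with probability at least $1-\delta$, all $X\in\mathcal X^\Sigma[A]$ satisfy*
$$L(X)\le\hat L_{\rm hinge}(X)+20\sqrt{\frac{\frac{A^2}{nm}(n+m)\ln n}s}+\sqrt{\frac{\ln(1/\delta)}{2s}}.$$

**Proof.** Let $k=\min(n,m)$. Since $2\le n\le N$ and $N\ge4$, we have $k\ln N\le n\ln N\le N\ln n$. If $s<k\ln N$ and $A\ge\sqrt{nm}$, the middle term therefore exceeds 1 and there is nothing to prove. So assume $s\ge k\ln N$.

Put $M=\sum_t\sigma_te_{i_t}(e_{a_t}-e_{b_t})^T$, where the $e$'s are standard basis vectors. By duality of the trace and spectral norms, $R(\mathcal X^\Sigma[A])=A\,\mathbb E\|M\|_{\rm sp}$.

Fix the sample, and let $C$ be the largest number of comparisons that involve any one user or item. Form a bipartite multigraph with two edges labelled $t$ for each comparison: $i_ta_t$ of weight $\sigma_t$, and $i_tb_t$ of weight $-\sigma_t$. All degrees are at most $2C$.

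The trace of $(MM^T)^p$ is the sum, over closed walks of length $2p$ starting at a user, of the product of the edge weights. This product has mean zero unless the steps can be paired so that paired steps have equal labels. There are $n$ starting points and $1\cdot3\cdots(2p-1)\le p^p$ pairings. Given both, build the walk in order. The earlier step of a pair has at most $2C$ choices, and the later step has at most 2. Hence
$$\mathbb E_\sigma\|M\|_{\rm sp}^{2p}\le n(4pC)^p.$$
With $p=\lceil\ln n\rceil\le2\ln n$, this gives $\mathbb E_\sigma\|M\|_{\rm sp}\le\sqrt{8eC\ln n}$.

Finally, $C$ is the maximum of $N$ binomial variables, each with $s$ trials and success probability at most $2/k$. Therefore
$$\mathbb EC\le\ln\mathbb Ee^C\le\ln N+2(e-1)s/k\le(2e-1)s/k.$$
Since $8e(2e-1)<100$ and $1/k\le N/(nm)$, Jensen's inequality gives $\mathbb E\|M\|_{\rm sp}\le10\sqrt{sN\ln n/(nm)}$. Now apply (1). ∎

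**Remark.** The statement in [20] has no condition on $s$ or $A$, but it then fails for every absolute constant $K$. Take $n=m$, $s=1$, $A=1$ and $\delta=1/2$. Whatever the sample, the matrix $X=e_{i_1}e_{a_1}^T$ has trace-norm 1, hinge loss 0 and $L(X)\ge1-1/n$. The claimed bound is $4K\sqrt{2\ln n/n}+\sqrt{(\ln2)/2}$, which is below $0.6$ for large $n$.

### 4.2 Sample complexity of recovery

Suppose that $X^*$ has rank $r\ge1$ and entries in $[-1,1]$, and let $\epsilon>0$.

**COROLLARY 3.** *Let $\hat X$ minimize $\hat L_{\rm hinge}$ over $\mathcal X^{\max}[\sqrt r]$. If*
$$s\ge\frac{288\,r(n+m)+\ln(1/\delta)}{\epsilon^2},$$
*then $L(\hat X)\le\hat L_{\rm hinge}(X^*)+\epsilon$ with probability at least $1-\delta$.*

**Proof.** Every matrix satisfies $\|X\|_{\max}\le\sqrt{\operatorname{rank}X}\,\max_{i,a}|X_{i,a}|$ [8, Lemma 1]. So $X^*$ is feasible, and $\hat L_{\rm hinge}(\hat X)\le\hat L_{\rm hinge}(X^*)$. Apply Theorem 1, and bound the sum of its two error terms using $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$. ∎

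**COROLLARY 4.** *Let $P$ be uniform, and let $\hat X$ minimize $\hat L_{\rm hinge}$ over $\mathcal X^\Sigma[\sqrt{rnm}]$. If*
$$s\ge\frac{800\,r(n+m)\ln n+\ln(1/\delta)}{\epsilon^2},$$
*then $L(\hat X)\le\hat L_{\rm hinge}(X^*)+\epsilon$ with probability at least $1-\delta$.*

**Proof.** Cauchy–Schwarz on the singular values gives $\|X^*\|_\Sigma\le\sqrt{rnm}$. This radius is at least $\sqrt{nm}$, so Theorem 2 applies. Conclude as before. ∎

**Remark.** Both recovery guarantees of [20] thus hold with no added condition. In the first, the constant 4608 becomes 288.

## 5. CONCLUSION

The max-norm guarantee for CPL follows from the standard reduction to random signs, one Gaussian substitution and Jensen's inequality. The max-norm enters only through a bound on the diagonal of a Gram matrix.

Two questions are left open here: i) whether the same substitution can replace the walk count for the trace-norm over the whole range of Theorem 2; ii) whether it helps to analyze the adaptive queries of [20], for which Step 1 no longer applies.
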